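# Optimal Surrogates for Randomized Interdiction with NP-Hard Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum bilevel problems in which a leader commits to a randomized strategy, a follower responds, and the payoff is a weighted sum of local terms from a fixed finite family $\Gamma$. The best-response problems of both players may be NP-hard. Wang and Wang approximated one such problem through a surrogate objective designed for it, and asked when surrogates can be constructed systematically.

We give one construction that works for every $\Gamma$. It yields a deterministic polynomial-time algorithm that returns strategies for both players and certified bounds on the value. Up to an arbitrarily small additive error, its guarantee is a two-sided semidefinite integrality gap. Unless P = NP, this gap cannot be beaten in estimating the value, in computing an approximate equilibrium, or in computing the leader's strategy when the leader may choose among several games. This extends Raghavendra's theorem from constraint satisfaction to two-player games. The results persist under partition matroid constraints on both players. The lower bounds use the recently proved Unique Games Theorem.

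## 1 Introduction

In an interdiction problem, a leader allocates defensive resources and a follower then chooses the most damaging attack. Much of the literature assumes that the attack can be optimized efficiently, so that duality reduces the two levels to one [22]. When the follower faces a covering, cut or satisfiability problem, the leader cannot even evaluate a proposed defense.

Wang and Wang [23] proposed replacing the follower's value by a tractable *surrogate*. They obtained a 2-approximation for Randomized Max-Vertex-Coverage Interdiction (RMVCI) under matroid constraints. Their framework leaves the choice of surrogate to the user, and their example shows why this choice is delicate. The more accurate of their two surrogates depends on correlations in the leader's strategy, and they had to discard it for that reason.

Two questions remain. Is there a systematic way to construct the surrogate? How good can the best surrogate be? For single-level constraint satisfaction problems (CSPs), Raghavendra [18] answered both with one semidefinite program (SDP). We answer them for randomized bilevel problems with local payoffs.

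### 1.1 The problem and our results

Each player controls a set of variables with finite domains. The payoff to the follower is a weighted average of terms. Each term applies a function from $\Gamma$ to a few variables of each player. The leader announces a distribution $\pi$ over assignments and suffers the loss $\Theta(\pi)$ of the follower's best response. The least possible loss is $\mathrm{OPT}$.

For example, an edge $uv$ in RMVCI contributes $\max\{x_u(1-y_u),\,x_v(1-y_v)\}$, where $y$ marks protected vertices and $x$ marks attacked ones. Other choices of $\Gamma$ let the follower solve Max-Cut, Max-3SAT or any other Max-CSP, with constraints that the leader can disable or alter.

The approximability is governed by two unfair versions of the game. Let $Z^+$ be the value when only the follower may use SDP solutions, and let $Z^-$ be the value when only the leader may. Then $Z^-\le \mathrm{OPT}\le Z^+$. Let $\alpha_\Gamma$ be the supremum of $Z^+/Z^-$ over all games built from $\Gamma$.

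**Our contributions.**

- For every $\Gamma$ with $\alpha_\Gamma<\infty$ and every $\varepsilon>0$, we compute in polynomial time a strategy $\pi$ and a bound $U$ with $\Theta(\pi)\le U\le\alpha_\Gamma\mathrm{OPT}+\varepsilon$. We also compute a strategy for the follower that certifies this ratio (Theorem 1 and Corollary 1).
- No smaller ratio is possible unless P = NP. In particular, no efficiently computable surrogate does better. The two bounds match along the entire approximation curve, even when $\alpha_\Gamma=\infty$ (Theorem 2).
- Both results extend to partition matroid constraints with blocks of any size (Theorem 3).
- As a complement, the factor 2 of [23] cannot be replaced by a smaller constant. We determine the optimal factor for all monotone submodular local payoffs under general matroids (Proposition 3).

The general lower bound concerns algorithms that report a bound on the loss, output both strategies, or choose among several games. Some such requirement is necessary: a leader with no variables plays optimally, however hard the follower's problem is.

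**Organization.** Section 2 defines the model, and Section 3 sets up the framework. Section 4 proves two lemmas about a single player. Section 5 gives the algorithm and the matching hardness. Section 6 adds matroid constraints.

### 1.2 Related work

Approximation algorithms for interdiction are mostly specific to a family of problems, such as packing [4, 5]. Randomized interdiction is studied in [2, 23]. General theorems are known for the exact complexity of deterministic multilevel problems [8].

**Games with approximate best responses.** Approximate best-response algorithms can be converted into approximately optimal mixed strategies [3, 9, 11]. These methods take the best-response algorithms as given, and their losses multiply when both players need one. They do not identify the best ratio for a given class of games.

**Constraint satisfaction.** The closest results are Raghavendra's theorem [18] and the rounding scheme of Raghavendra and Steurer [19]. They are the case of Theorems 1 and 2 in which one player is absent. Lemma 1 adapts the variable folding of [19]. Lemma 2 adapts the long-code reduction of [13, 18]. We prove both in full because we must control the distribution on every term, whereas one objective value suffices for a CSP. Cardinality constraints in single-level CSPs are studied in [1, 14, 20].

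**Refinement and selection arguments.** Our algorithm enlarges both strategy sets in rounds, as the double-oracle method does [15]. Its analysis is an energy argument in the spirit of weak regularity [6]. The last step of the hardness proof uses the self-reduction arguments developed for P-selective and membership-comparable sets [17, 21].

## 2 Preliminary and problem formulation

**Games with local payoffs.** A *language* $\Gamma$ is a finite set of functions with rational values in $[0,1]$. Each has at most $k$ leader arguments and at most $k$ follower arguments, and each argument ranges over a specified domain of size at most $q$.

A *$\Gamma$-game* $G$ has disjoint variable sets $V_l$ and $V_f$, where variable $v$ has one of these domains, $D_v$. It has a set $E$ of terms with positive rational weights $\mu_e$ summing to 1. Term $e$ applies some $P_e\in\Gamma$ to variables of the appropriate players and domains. Repeated variables are allowed. For assignments $y$ to $V_l$ and $x$ to $V_f$, the payoff is
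$$f(y,x)=\sum_{e\in E}\mu_eP_e(y,x).$$
A mixed strategy is a distribution over one player's assignments, and algorithms output it as an explicit list. Extend $f$ by expectation and put
$$\Theta(\pi)=\max_x f(\pi,x),\qquad \Lambda(\nu)=\min_y f(y,\nu),\qquad \mathrm{OPT}=\min_\pi\Theta(\pi)=\max_\nu\Lambda(\nu).$$

**Profiles.** Fix one player, with variable set $V$. Let $S_e\subseteq V$ be the set of this player's variables in term $e$. A *profile* $\tau=(\tau_e)_{e\in E}$ gives a distribution $\tau_e$ on the assignments to each $S_e$. We identify a mixed strategy with its profile of marginals, and write $K$ for the polytope of these profiles.

For a leader profile $\sigma$ and a follower profile $\tau$, define $f(\sigma,\tau)=\sum_e\mu_e\mathbb E_{\sigma_e\times\tau_e}P_e$. Put
$$\operatorname{dist}(\tau,\tau')=\sum_e\mu_e\|\tau_e-\tau'_e\|_1,\qquad \|\tau\|^2=\sum_e\mu_e\|\tau_e\|_2^2 .$$
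The function $f$ is bilinear, and it is 1-Lipschitz in each argument with respect to $\operatorname{dist}$. Also $\|\tau\|\le1$ and $\operatorname{dist}(\tau,\tau')\le q^{k/2}\|\tau-\tau'\|$.

**The semidefinite relaxation.** A profile $\tau$ is an *SDP profile* if there are probability vectors $p_v$ on $D_v$ and matrices $C_v\in\mathbb R^{N\times D_v}$, for some $N$, with the following properties. Writing $J_{uv}=p_up_v^\top+C_u^\top C_v$, we require
$$J_{vv}=\operatorname{diag}(p_v)\qquad(v\in V).\tag{2.1}$$
We also require that $\tau_e$ has marginal $p_v$ on each $v\in S_e$, and marginal $J_{uv}$ on each pair of distinct $u,v\in S_e$. Note that (2.1) implies $C_v\mathbf 1=0$.

This is the basic SDP of [18]. It consists of linear constraints on $\tau$ and on the positive semidefinite moment matrix $\begin{pmatrix}1&p^\top\\ p&J\end{pmatrix}$. Hence the SDP profiles form a compact convex set $K^+\supseteq K$. Subscripts $l$ and $f$ indicate the player. As usual, SDPs and matrix factorizations are computed to high precision, and we suppress the numerical error.

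**Two external results.** A Unique Games instance $\mathcal U$ is a bipartite graph on $W_0\cup W$ with a permutation $\rho_{aw}$ of $[R]$ on each edge $aw$. A labeling $\ell$ satisfies $aw$ if $\ell(w)=\rho_{aw}(\ell(a))$. Its value is the fraction of edges it satisfies, and $\operatorname{val}(\mathcal U)$ is the maximum value.

> **Unique Games Theorem** (conjectured in [12], proved in the preprint [24, Theorem 1.1]). For every $\eta\in(0,1/2)$ there are $R$ and a polynomial-time map $\varphi\mapsto\mathcal U_\varphi$ from Boolean formulas to instances with $R$ labels such that $\operatorname{val}(\mathcal U_\varphi)\ge1-\eta$ if $\varphi$ is satisfiable, and $\operatorname{val}(\mathcal U_\varphi)\le\eta$ otherwise.

Consider polynomials in $R$ groups of $r$ variables each. Such a polynomial is *multilinear* if every monomial contains at most one variable from each group, to the first power. The *influence* of a group is the sum of the squared coefficients of the monomials involving it.

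> **Invariance principle** ([16]; vector form in [10, Section 3]). Fix orthonormal mean-zero functions $\chi=(\chi_1,\dots,\chi_r)$ on a finite probability space, a Lipschitz function $\Psi:\mathbb R^n\to\mathbb R$, a degree $d$ and $\delta>0$. There is $\theta>0$ with the following property for all $R$. Let $Q_1,\dots,Q_n$ be multilinear, with degree at most $d$, variance at most 1 and all influences at most $\theta$. Then $\mathbb E\,\Psi(Q_1,\dots,Q_n)$ changes by at most $\delta$ when $R$ independent copies of $\chi$ are replaced by independent standard Gaussian vectors.

Only the lower bounds use these results.

## 3 A two-sided approximation framework

For a $\Gamma$-game $G$, define
$$Z^+(G)=\min_{\pi\in K_l}\max_{\tau\in K_f^+}f(\pi,\tau),\qquad Z^-(G)=\max_{\nu\in K_f}\min_{\sigma\in K_l^+}f(\sigma,\nu).$$
The *gap curve* and the *gap ratio* of $\Gamma$ are
$$s_\Gamma(c)=\sup\{Z^+(G):Z^-(G)<c\},\qquad \alpha_\Gamma=\inf\{\alpha\ge1:Z^+(G)\le\alpha Z^-(G)\text{ for all }G\},$$
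with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The curve $s_\Gamma$ is nondecreasing.

Both $Z^+$ and $Z^-$ are NP-hard to compute in general, since one player is not relaxed. We therefore restrict that player. All partitions of variables below keep different domains in different classes. For a partition $\mathcal P$, let $K(\mathcal P)$ consist of the mixtures of assignments that are constant on every class. Given partitions $\mathcal P$ of $V_l$ and $\mathcal Q$ of $V_f$, our surrogate problems are
$$U(\mathcal P)=\min_{\pi\in K_l(\mathcal P)}\max_{\tau\in K_f^+}f(\pi,\tau),\qquad L(\mathcal Q)=\max_{\nu\in K_f(\mathcal Q)}\min_{\sigma\in K_l^+}f(\sigma,\nu).\tag{3.1}$$
If the number of classes is bounded, the restricted player has boundedly many pure strategies, and these problems are SDPs of polynomial size. Their optimal solutions satisfy
$$L(\mathcal Q)\le\Lambda(\nu)\le\mathrm{OPT}\le\Theta(\pi)\le U(\mathcal P).\tag{3.2}$$
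Refining the partitions can only decrease $U$ and increase $L$.

Identifying the variables in each class gives a *quotient*, which is again a $\Gamma$-game. We say that a profile $\tau$ *$\delta$-folds onto* a partition if, after deleting terms of total weight at most $\delta$, the quotient has an SDP profile $\hat\tau$ with $\|\hat\tau_e-\tau_e\|_1\le\delta$ for every remaining term. Here $\hat\tau_e$ is viewed as a distribution on assignments to $S_e$ that are constant on classes. This property passes to refinements: give every subclass the data $(p,C)$ of its parent.

**Proposition 1.** *Let $\delta<1/2$. Suppose that $\sigma$ $\delta$-folds onto $\mathcal P$, that $\tau$ $\delta$-folds onto $\mathcal Q$, and that*
$$\min_{\pi\in K_l(\mathcal P)}f(\pi,\tau)\ge U(\mathcal P)-2\delta,\qquad \max_{\nu\in K_f(\mathcal Q)}f(\sigma,\nu)\le L(\mathcal Q)+2\delta .\tag{3.3}$$
*Then some $\Gamma$-game $G_0$ has $Z^+(G_0)\ge U(\mathcal P)-5\delta$ and $Z^-(G_0)\le L(\mathcal Q)+5\delta$.*

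*Proof.* Take the quotient by both partitions, delete the terms deleted in either folding, and renormalize the weights. Call the result $G_0$. The deleted weight is at most $2\delta$, so deletion and renormalization change each payoff by at most $2\delta$. Replacing $\tau$ by $\hat\tau$ changes it by at most a further $\delta$.

The leader's strategies in $G_0$ are those of $K_l(\mathcal P)$. Thus the SDP profile $\hat\tau$ earns at least $U(\mathcal P)-5\delta$ against all of them. The bound on $Z^-(G_0)$ follows in the same way from $\hat\sigma$. ∎

Under these conditions, any gap between the two computable bounds is also a gap in some game, and so is bounded by $s_\Gamma$. The task is to meet the conditions with boundedly many classes.

## 4 The problem of a single player

Throughout this section we fix one player and drop the subscripts.

### 4.1 Folding an SDP profile

**Lemma 1.** *For every $\delta\in(0,1)$ there is $M=M(\Gamma,\delta)$ such that, given an SDP profile $\tau$ with its data $(p_v,C_v)$, one can compute in deterministic polynomial time a partition with at most $M$ classes onto which $\tau$ $\delta$-folds.*

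*Proof.* Put $\beta=\delta/(31k^2q^2)$ and $d=\lceil2k^2q^2/(\delta\beta^2)\rceil$. Matrix norms are operator norms. We may assume $N\ge q$. Write $C_v=O_v\Sigma_v^{1/2}$, where $O_v$ has orthonormal columns and $\Sigma_v=C_v^\top C_v\preceq I$.

*Projection.* Let $H$ be a $d\times N$ matrix with 4-wise independent uniform entries $\pm d^{-1/2}$. For unit vectors $b,b'$, we have $\mathbb E(\langle Hb,Hb'\rangle-\langle b,b'\rangle)^2\le2/d$. Call a term $e$ *good* if
$$\|(HO_u)^\top HO_v-O_u^\top O_v\|\le\beta\qquad\text{for all }u,v\in S_e,\text{ including }u=v.$$
By Markov's inequality applied to the squared entries, a term fails to be good with probability at most $2k^2q^2/(d\beta^2)\le\delta$. Search a polynomial-size sample space for an $H$ under which such terms have total weight at most $\delta$. These are the deleted terms.

Let $O'_v$ be a factor with orthonormal columns in the polar decomposition of $HO_v$, and set $C'_v=O'_v\Sigma_v^{1/2}$. Then $(p_v,C'_v)$ satisfies (2.1) exactly. If $v$ lies in a good term, each singular value $\lambda$ of $HO_v$ satisfies $|\lambda-1|\le|\lambda^2-1|\le\beta$. Hence $\|O'_v-HO_v\|\le\beta$. It follows that
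$$\|C_u'^\top C'_v-C_u^\top C_v\|\le4\beta$$
whenever $u,v$ lie in a common good term.

*Partition.* Put variables in the same class if they have the same domain and their data $(p_v,C'_v)$ lie in the same cell of a grid of side $\beta/\sqrt d$. The number of classes depends only on $\Gamma$ and $\delta$. Give each class the data of one of its members, and let $\hat p_v,\hat J_{uv}$ be the resulting moments. All columns of the $C'_v$ have norm at most 1. So, within a good term, the entries of
$$\Delta_v=\hat p_v-p_v\qquad\text{and}\qquad\Delta_{uv}=\hat J_{uv}-J_{uv}$$
are at most $\beta$ and $8\beta$ in absolute value, respectively. Moreover, $\Delta_v$ has sum zero, and $\Delta_{uv}$ has marginals $\Delta_u$ and $\Delta_v$.

*Repair.* Fix a good term $e$. Choose $F\subseteq S_e$ containing one variable from each class that meets $S_e$. Let $\tau_e^F$ be the marginal of $\tau_e$ on $F$, extended to $S_e$ by copying values within classes. If distinct $u,v\in S_e$ share a class, then $\hat J_{uv}$ is diagonal, so $u$ and $v$ differ under $\tau_e$ with probability at most $8q^2\beta$. Therefore $\|\tau^F_e-\tau_e\|_1\le16kq^2\beta$.

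Write $\mathrm{unif}$ for the uniform distribution on the remaining coordinates of $F$, and define the signed measure
$$\xi=\sum_{\{u,v\}\subseteq F,\ u\ne v}\Delta_{uv}\otimes\mathrm{unif}-(|F|-2)\sum_{v\in F}\Delta_v\otimes\mathrm{unif}.$$
Its marginal on a pair $u,v$ is $\Delta_{uv}$, because the $|F|-2$ other pairs containing $u$ cancel the term with $\Delta_u$, and likewise for $v$. Its marginal on a single variable $v$ is $\Delta_v$. Pointwise, $|\xi|\le\omega\cdot\mathrm{unif}$, where $\omega=5k^2q^2\beta$. Hence
$$\hat\tau_e=\frac{\tau_e^F+\xi+\omega\cdot\mathrm{unif}}{1+\omega}$$
is a probability distribution.

Mix the moment matrix of the class data with that of a uniformly random assignment to the classes, in proportions $1:\omega$. The resulting matrix is consistent with every $\hat\tau_e$, so $\hat\tau$ is an SDP profile of the quotient. Finally, $\|\hat\tau_e-\tau_e\|_1\le16kq^2\beta+3\omega\le\delta$. ∎

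### 4.2 Hiding an SDP profile

A *substitution* for a player consists of a new set of variables and, for each term $e$, a random map from $S_e$ to new variables with the same domains. A pure or mixed strategy $X$ on the new variables induces a profile $\bar X$ of the original game. Here $\bar X_e$ is the law of the values read through the random map.

Given a substitution for each player, replace every term by all outcomes of the two maps, drawn independently and weighted by their probabilities. This gives a $\Gamma$-game $G'$ with
$$f_{G'}(Y,X)=f(\bar Y,\bar X).\tag{4.1}$$

The next lemma makes an SDP profile playable if a Unique Games instance is nearly satisfiable. Conversely, playing anything far from $K$ reveals a good labeling.

**Lemma 2.** *Fix a game, a profile $\tau\in K^+$ and $\delta\in(0,1)$. There is $\eta>0$ such that, for every fixed $R$, each Unique Games instance $\mathcal U$ with $R$ labels yields in polynomial time a substitution with the following properties.*

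*(a) If $\operatorname{val}(\mathcal U)\ge1-\eta$, some assignment $X$ has $\operatorname{dist}(\bar X,\tau)\le\delta$.*

*(b) From any mixed strategy $X$ with $\operatorname{dist}(\bar X,K)>\delta$, one can compute in polynomial time a labeling of value greater than $\eta$.*

*Proof.* Put $\gamma=\delta/(4k)$. The new variables are the triples $(v,w,z)$ with $v\in V$, $w\in W$ and $z\in D_v^R$. The random map for a term $e$ is as follows.

1. Choose $a\in W_0$ with probability proportional to its degree. For each $v\in S_e$, independently choose a uniform neighbor $w_v$ of $a$.
2. Take $R$ independent samples from $\tau_e$. Let $z_v\in D_v^R$ list the values of $v$ in these samples.
3. Obtain $\tilde z_v$ from $z_v$ by resampling each coordinate from $p_v$ with probability $\gamma$, independently over coordinates and variables.
4. Map $v$ to $(v,w_v,\tilde z_v\circ\rho_{aw_v}^{-1})$.

For (a), take an optimal labeling $\ell$ and set $X(v,w,z)=z(\ell(w))$. Except with probability $k(\eta+\gamma)$, all edges $aw_v$ are satisfied and coordinate $\ell(a)$ is never resampled. In that event the values read are sample number $\ell(a)$ from $\tau_e$. So $\operatorname{dist}(\bar X,\tau)\le2k(\eta+\gamma)\le\delta$, provided $\eta\le\gamma$.

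For (b), the distance to $K$ is convex, so it suffices to treat each assignment $X$ in the support. Let $h_{v,w}(z)$ be the law of $X(v,w,\tilde z)$, where $\tilde z$ is obtained from $z$ as in step 3. Averaging over the neighbors of $a$, put $g_{v,a}(z)=\mathbb E_w\,h_{v,w}(z\circ\rho_{aw}^{-1})$. For each assignment $b$ to $S_e$,
$$\bar X_e(b)=\mathbb E_a\,\mathbb E_{z}\prod_{v\in S_e}g_{v,a}(z_v)(b_v).\tag{4.2}$$

We use orthogonal expansions under $p_v^{\otimes R}$, and sum influences over the coordinates of a vector-valued function. Resampling multiplies the part of degree $j$ by $(1-\gamma)^j$. Hence
$$\sum_i\operatorname{Inf}_i(h_{v,w})\le\max_j j(1-\gamma)^{2j}\le1/\gamma .$$
For the same reason, the part of $g_{v,a}$ of degree greater than $d$ has $L^2$ norm at most $(1-\gamma)^d$. Call $a$ *influential* if $\operatorname{Inf}_i(g_{v,a})>\theta$ for some $v$ and $i$, where $\theta$ is chosen below.

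*Rounding.* Extend $g_{v,a}$ to vectors $t^1,\dots,t^R\in\mathbb R^{D_v}$ by
$$\hat g_{v,a}(t^1,\dots,t^R)=\sum_z g_{v,a}(z)\prod_i t^i(z(i)).$$
Define a mixed strategy $\nu_a\in K$ as follows. Draw independent standard Gaussian vectors $\zeta^1,\dots,\zeta^R\in\mathbb R^N$. For each $v$, take the Euclidean projection of
$$\hat g_{v,a}(p_v+C_v^\top\zeta^1,\dots,p_v+C_v^\top\zeta^R)$$
onto the probability simplex. Sample the variables independently from these distributions.

Fix $e$, and let $\chi$ be an orthonormal basis of the mean-zero functions in $L^2(\tau_e)$. The indicator vector of the value of $v\in S_e$ has the form $p_v+B_v\chi$. By (2.1) and the marginal constraints, $B_uB_v^\top=C_u^\top C_v$ for all $u,v\in S_e$. Substituting these affine forms into $\hat g_{v,a}$ expresses $g_{v,a}(z_v)$ as a multilinear polynomial in $R$ copies of $\chi$, with the same influences and degree decomposition.

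When $\chi$ is replaced by a standard Gaussian vector, $(p_v+B_v\chi)_{v\in S_e}$ has the same law as $(p_v+C_v^\top\zeta^1)_{v\in S_e}$. So the Gaussian version of the polynomials is exactly the one used by $\nu_a$.

Apply the invariance principle to the Lipschitz function $\Psi_b(t)=\prod_{v\in S_e}\operatorname{proj}(t_v)(b_v)$, where $\operatorname{proj}$ is the projection onto the simplex. Truncating the polynomials at degree $d$ changes both expectations by $O((1-\gamma)^d)$. There are finitely many pairs $(e,b)$. We can therefore choose $d$ and then $\theta$, independently of $R$, so that for every non-influential $a$, the profile (4.2) conditioned on $a$ is within distance $\delta/2$ of $\nu_a$. Averaging over $a$ gives
$$\operatorname{dist}(\bar X,K)\le\delta/2+2\Pr[a\text{ is influential}].$$
Under the hypothesis of (b), this probability exceeds $\delta/4$.

*Decoding.* Let $\operatorname{List}(w)$ contain the labels $j$ with $\operatorname{Inf}_j(h_{v,w})\ge\theta/2$ for some $v$. Its size is at most $2|V|/(\gamma\theta)$, and it is determined by the constant-size table $X(\cdot,w,\cdot)$.

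Influences are convex functions and are at most 1. So if $\operatorname{Inf}_i(g_{v,a})>\theta$, at least a $\theta/2$ fraction of the neighbors $w$ of $a$ satisfy $\rho_{aw}(i)\in\operatorname{List}(w)$. Give each $a$ the label that maximizes this fraction. Then give each $w$ the label satisfying the most incident edges. This does at least as well as a random label from its list, so the value is at least
$$\frac\delta4\cdot\frac\theta2\cdot\frac{\gamma\theta}{2|V|}.$$
Choose $\eta$ smaller than this number and than $\gamma$. ∎

Steps 2 and 3 involve finitely many real constants. In a reduction they are replaced by nearby rationals, which changes all payoffs by an arbitrarily small amount.

## 5 The interdiction problem

### 5.1 The refinement algorithm

Folding once for each player does not establish (3.3). Folding the leader's SDP solution gives the leader new strategies, against which the follower needs a new SDP solution. Folding that solution affects the leader in turn. The solutions may keep changing even while the values $U$ and $L$ stay fixed. We stop this by adding strictly convex penalties, which make every substantial change of solution use up part of a bounded potential.

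**Theorem 1.** *Fix $\Gamma$ and $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm computes, for every $\Gamma$-game, mixed strategies $\pi,\nu$ and numbers $L,U$ such that*
$$L\le\Lambda(\nu)\le\mathrm{OPT}\le\Theta(\pi)\le U\le s_\Gamma(L+\varepsilon)+\varepsilon .$$

*Proof.* Put $\delta=\varepsilon/6$ and $T=\lceil4q^k/\delta^3\rceil$. Let $\mathcal P_0$ and $\mathcal Q_0$ partition the players' variables by domain. Given $\mathcal P_t$ and $\mathcal Q_t$, define
$$\Phi_t(\tau)=\min_{\pi\in K_l(\mathcal P_t)}f(\pi,\tau)-\delta\|\tau\|^2,\qquad \Xi_t(\sigma)=\max_{\nu\in K_f(\mathcal Q_t)}f(\sigma,\nu)+\delta\|\sigma\|^2 .$$
Let $\tau_t$ maximize $\Phi_t$ over $K_f^+$, and let $\sigma_t$ minimize $\Xi_t$ over $K_l^+$. For $t=0,\dots,T-1$, the algorithm does the following.

1. Compute $\sigma_t$ and $\tau_t$.
2. Let $\mathcal P_{t+1}$ be the common refinement of $\mathcal P_t$ and the partition that Lemma 1 gives for $\sigma_t$.
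3. Obtain $\mathcal Q_{t+1}$ from $\mathcal Q_t$ and $\tau_t$ in the same way.

It returns $U=U(\mathcal P_T)$, $L=L(\mathcal Q_T)$ and the optimal strategies in (3.1). Each partition has $O(M^T)$ classes, a number independent of the game. All the optimization problems are therefore SDPs of polynomial size. By (3.2), only the last inequality of the theorem remains to be proved.

Since $\Phi_t+\delta\|\cdot\|^2$ is concave and $\tau_t$ is optimal, every $\tau\in K_f^+$ satisfies
$$\Phi_t(\tau)\le\Phi_t(\tau_t)-\delta\|\tau-\tau_t\|^2 .$$
Refinement gives $\Phi_{t+1}\le\Phi_t$ pointwise. Taking $\tau=\tau_{t+1}$, we obtain
$$\delta\|\tau_{t+1}-\tau_t\|^2\le\Phi_t(\tau_t)-\Phi_{t+1}(\tau_{t+1}).$$
Symmetrically,
$$\delta\|\sigma_{t+1}-\sigma_t\|^2\le\Xi_{t+1}(\sigma_{t+1})-\Xi_t(\sigma_t).$$
Each right-hand side telescopes to at most 2. Hence some $t<T$ satisfies
$$\|\tau_{t+1}-\tau_t\|^2+\|\sigma_{t+1}-\sigma_t\|^2\le\frac4{\delta T}\le\frac{\delta^2}{q^k}.$$
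For this $t$, both $\operatorname{dist}(\tau_t,\tau_{t+1})$ and $\operatorname{dist}(\sigma_t,\sigma_{t+1})$ are at most $\delta$.

The minimax theorem and $\|\tau\|\le1$ give $\Phi_{t+1}(\tau_{t+1})\ge U(\mathcal P_{t+1})-\delta$. Therefore
$$\min_{\pi\in K_l(\mathcal P_{t+1})}f(\pi,\tau_t)\ge\Phi_{t+1}(\tau_{t+1})-\delta\ge U(\mathcal P_{t+1})-2\delta .$$
In the same way, $\max_{\nu\in K_f(\mathcal Q_{t+1})}f(\sigma_t,\nu)\le L(\mathcal Q_{t+1})+2\delta$.

By construction, $\sigma_t$ $\delta$-folds onto $\mathcal P_{t+1}$ and $\tau_t$ $\delta$-folds onto $\mathcal Q_{t+1}$. Proposition 1 and monotonicity under refinement now give a game $G_0$ with
$$Z^+(G_0)\ge U-5\delta,\qquad Z^-(G_0)\le L+5\delta<L+\varepsilon .$$
Thus $U\le s_\Gamma(L+\varepsilon)+\varepsilon$. ∎

### 5.2 Matching hardness

A *menu* is a list of $\Gamma$-games $G_1,\dots,G_n$. A pure strategy of the leader chooses an index $j$ and an assignment in $G_j$. The follower prepares an assignment for every game, and the payoff is that of $G_j$. This models a leader who also decides which network to operate. The optimum is $\min_j\mathrm{OPT}(G_j)$.

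For constants $c<s$, consider three tasks.

- **Value:** distinguish games with $\mathrm{OPT}\le c$ from games with $\mathrm{OPT}\ge s$.
- **Equilibrium:** given a game, output $\pi,\nu$ such that $\Theta(\pi)\le s$ or $\Lambda(\nu)\ge c$.
- **Menu:** given a menu with optimum at most $c$, output a leader strategy with loss at most $s$.

Theorem 1 solves all three whenever $s>s_\Gamma(c+\varepsilon)+\varepsilon$ for some $\varepsilon\in(0,1)$. For a menu, run it on each game and choose the one with the least $U$.

**Theorem 2.** *Let $c<s<s_\Gamma(c)$. If any of the three tasks can be solved in polynomial time, then P = NP.*

*Proof.* Fix a game $G$ and $\delta>0$ with $Z^-(G)+3\delta<c$ and $Z^+(G)-3\delta>s$. By the minimax theorem, there are $\sigma\in K_l^+$ and $\tau\in K_f^+$ with
$$\max_{\nu\in K_f}f(\sigma,\nu)=Z^-(G),\qquad\min_{\pi\in K_l}f(\pi,\tau)=Z^+(G).$$
Take $\eta$ small enough for Lemma 2 to apply to both profiles.

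For formulas $\varphi,\psi$, form a game $G[\varphi,\psi]$. Use the substitution of $(\sigma,\mathcal U_\varphi)$ for the leader and that of $(\tau,\mathcal U_\psi)$ for the follower. Call a strategy in this game *ordinary* if its induced profile is within $\delta$ of its player's polytope $K$. Lemma 2 and (4.1) give three facts.

1. If $\varphi$ is satisfiable, some leader strategy pays less than $c-\delta$ against every ordinary follower strategy.
2. If $\psi$ is satisfiable, some follower strategy earns more than $s+\delta$ against every ordinary leader strategy.
3. If a player's formula is unsatisfiable, all of that player's strategies are ordinary.

Consequently,
$$\mathrm{OPT}(G[\varphi,\psi])\ \begin{cases}<c&\text{if only $\varphi$ is satisfiable,}\\ >s+\delta&\text{if only $\psi$ is satisfiable.}\end{cases}\tag{5.1}$$
We use each task to decide satisfiability. On inputs that violate its promise, the assumed algorithm is stopped at its time bound and may answer arbitrarily.

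*Value.* Let $\varphi_0,\varphi_1$ be the two restrictions of the first variable of a formula $\varphi$. Run the algorithm on $G[\varphi_0,\varphi_1]$. Keep $\varphi_0$ if it answers "at most $c$", and keep $\varphi_1$ otherwise. By (5.1), the kept formula is satisfiable whenever $\varphi$ is. Repeat until no variables remain.

*Equilibrium.* Run the algorithm on $G[\varphi,\varphi]$. If $\varphi$ is satisfiable and both output strategies are ordinary, facts 1 and 2 give $\Lambda(\nu)<c$ and $\Theta(\pi)>s$, contrary to the guarantee. So one strategy is not ordinary, and Lemma 2(b) produces a labeling of $\mathcal U_\varphi$ of value greater than $\eta$. If $\varphi$ is unsatisfiable, no such labeling exists.

*Menu.* Fix an integer $n>1/\delta$. Given formulas $\varphi_1,\dots,\varphi_n$, form the menu
$$G_j=G\Big[\varphi_j,\ \bigvee_{i\ne j}\varphi_i\Big],\qquad j=1,\dots,n.$$
Run the algorithm and discard a formula whose game is chosen with the least probability.

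Suppose that $\varphi_j$ is the only satisfiable formula. By (5.1), $G_j$ has value less than $c$, and every other game has value greater than $s+\delta$. A strategy that chooses $G_j$ with probability at most $1/n$ therefore has loss at least $(1-1/n)(s+\delta)>s$. Hence $\varphi_j$ is not discarded. If several formulas are satisfiable, discarding one is harmless.

We can thus prune any list of formulas to fewer than $n$ while preserving whether some member is satisfiable. Starting from one formula, branch on each variable in turn and prune after every branching. This takes polynomial time. ∎

**Corollary 1.** *If $\alpha_\Gamma<\infty$, then for every $\varepsilon>0$ the output of Theorem 1 can be made to satisfy $U\le\alpha_\Gamma L+\varepsilon$. If $1\le\beta<\alpha_\Gamma$ and P ≠ NP, there is $\varepsilon>0$ for which no polynomial-time algorithm achieves any of the following:*

- *a number $U$ with $\mathrm{OPT}\le U\le\beta\,\mathrm{OPT}+\varepsilon$;*
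- *strategies with $\Theta(\pi)\le\beta\Lambda(\nu)+\varepsilon$;*
- *a leader strategy for menus with loss at most $\beta\,\mathrm{OPT}+\varepsilon$.*

*Proof.* The first claim follows from $s_\Gamma(c)\le\alpha_\Gamma c$ after rescaling $\varepsilon$. For the second, take $G$ with $Z^+(G)>\beta Z^-(G)$. Choose $c>Z^-(G)$, $\varepsilon>0$ and $s$ with $\beta c+\varepsilon<s<Z^+(G)$. The three guarantees would solve the three tasks of Theorem 2. ∎

In the framework of [23, Proposition 1], a surrogate $\tilde f$ satisfies $\tilde f/c_2\le\Theta\le c_1\tilde f$ and is minimized within a factor $c_3$. The resulting strategy $\pi$ satisfies $\mathrm{OPT}\le c_1\tilde f(\pi)\le c_1c_2c_3\mathrm{OPT}$. So, unless P = NP, every polynomial-time computable surrogate for $\Gamma$-games has $c_1c_2c_3\ge\alpha_\Gamma$.

### 5.3 Many-one reductions and their limitation

For CSPs, a many-one reduction establishes the threshold. Our proof for the value task makes many calls, and for games it cannot be replaced by a many-one reduction.

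**Proposition 2.** *There are $\Gamma$ and $c<s<s_\Gamma(c)$ for which the value task is neither NP-hard nor coNP-hard under many-one reductions, unless NP = coNP.*

*Proof.* On Boolean variables let $P_l(y,y')=(1+[y=y'])/2$ and $P_f(x,x')=(1+[x\ne x'])/2$, and take $\Gamma=\{P_lP_f\}$. Let $\alpha_l$ be the SDP integrality gap for minimizing weighted sums of $P_l$, and let $\alpha_f$ be the gap for maximizing weighted sums of $P_f$. Both are at most 2. Both exceed 1, because the SDP cuts a $3/4$ fraction of a triangle and an assignment cuts at most $2/3$.

The product of a $P_l$-instance and a $P_f$-instance is a $\Gamma$-game, and its ratio $Z^+/Z^-$ is the product of their gaps. So we can choose $c<s<s_\Gamma(c)$ with $s>c\max\{\alpha_l,\alpha_f\}$.

If $\mathrm{OPT}\le c$, take an optimal $\pi$. It can be chosen of polynomial size, since profiles have polynomial dimension. Then $\max_{\tau\in K_f^+}f(\pi,\tau)\le\alpha_fc<s$, which is an efficiently checkable proof that $\mathrm{OPT}<s$. Symmetrically, if $\mathrm{OPT}\ge s$, an optimal $\nu$ proves that $\mathrm{OPT}>c$. A many-one reduction of either kind would therefore put unsatisfiability in NP. ∎

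## 6 Matroid constraints

### 6.1 Partition matroids

Let $\Gamma$ be a language over $\{0,1\}$. In a *matroid $\Gamma$-game*, each player's variables are divided into blocks $B$ with integer capacities $r_B$. An assignment is feasible if it has at most $r_B$ ones in each block. Mixed strategies must be supported on feasible assignments. A cardinality budget is the case of one block.

If all blocks have at most $m$ elements, regard each block as one variable whose domain is its set of feasible assignments. These games are then exactly the games of a finite language $\Gamma_m$. Its functions feed coordinates of block variables into members of $\Gamma$. Define
$$s^{\rm mat}_\Gamma=\sup_m s_{\Gamma_m},\qquad\alpha^{\rm mat}_\Gamma=\sup_m\alpha_{\Gamma_m}.$$

To handle large blocks, we need a reduction that preserves all strategies at once. A single random splitting of a block would preserve one strategy fixed in advance, but the opponent's response may depend on the splitting. We therefore use all small samples of the block together. Profiles in the next lemma refer to the Boolean variables.

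**Lemma 3.** *For every $\delta\in(0,1)$ there is $m$ such that, for either player, one can compute in polynomial time a substitution whose new variables have blocks of size at most $m$, with the following properties.*

*(a) For every feasible $x$, some feasible $X$ has $\operatorname{dist}(\bar X,x)\le\delta$.*

*(b) From every feasible $X$, one can compute in polynomial time a feasible mixed strategy $\nu$ with $\operatorname{dist}(\bar X,\nu)\le\delta$.*

*Proof.* Let $\gamma\le\delta/(6k)$ be a power of $1/2$, and put $m=4/\gamma^4$. Define $\deg(v)=\sum_{e:v\in S_e}\mu_e$. The degrees sum to at most $k$.

In a block $B$ of capacity $r$, keep the $r/\gamma$ elements of largest degree, or all elements if there are fewer. Freeze every other element by moving it to a singleton block of capacity zero. A feasible $x$ selects at most $r$ frozen elements of $B$. If $r>0$, each has degree at most $(\gamma/r)\sum_{v\in B}\deg(v)$. So setting the frozen elements to zero moves $x$ by distance at most $2k\gamma$. After capping capacities at block sizes, each remaining nonempty block has density $\lambda=r/|B|\in[\gamma,1]$.

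Leave blocks of size at most $m$ unchanged. Replace each larger block $B$ by one block $\{(t,i):i\in[m]\}$ of capacity $\lfloor\lambda m\rfloor$ for every tuple $t\in B^m$. In a term, map $v\in B$ to a uniform pair $(t,i)$ with $t_i=v$, independently for different variables.

For (a), set $X(t,i)=x_{t_i}$ for $i\le(1-\gamma)m$, and $X(t,i)=0$ otherwise. Then reset to zero every new block that exceeds its capacity. On unchanged blocks, copy $x$ with its frozen elements set to zero.

Condition on $i$ and $t_i=v$. The other entries of the new block sum to a random variable with mean at most $(1-\gamma)\lambda m$ and variance at most $\lambda m$. An overflow requires a deviation of at least $\gamma\lambda m-1\ge\gamma\lambda m/2$. By Chebyshev's inequality, its probability is at most $4/(\gamma^2\lambda m)\le\gamma$. So the value read for $v$ differs from $x_v$ with probability at most $2\gamma$. Including the freezing step, $\operatorname{dist}(\bar X,x)\le6k\gamma\le\delta$.

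For (b), let $b_v=\Pr[X(t,i)=1\mid t_i=v]$ for $v$ in a replaced block. Under $\bar X_e$, these variables are independent bits with means $b_v$, and the other variables have their values in $X$. Feasibility of $X$ gives
$$\sum_{v\in B}b_v=|B|\cdot\mathbb E_{t,i}X(t,i)\le r.$$

Round each $(1-\gamma)b_v$ down to a multiple of $\gamma$. This changes $b_v$ by at most $2\gamma$ in total. Draw bits with these means from a $\max\{k,2\}$-wise independent sample space of polynomial size. Copy $X$ on unchanged blocks, and reset every overflowing block to zero. This defines $\nu$.

A replaced block has $r\ge\gamma m$. By Chebyshev's inequality, it overflows with probability at most $1/(\gamma^2r)\le\gamma$. Hence $\operatorname{dist}(\bar X,\nu)\le2k(2\gamma+\gamma)\le\delta$. ∎

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for matroid $\Gamma$-games, with $s_\Gamma^{\rm mat}$ and $\alpha_\Gamma^{\rm mat}$ in place of $s_\Gamma$ and $\alpha_\Gamma$.*

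*Proof.* Apply Lemma 3 to both players with $\delta=\varepsilon/3$. Run Theorem 1 with accuracy $\delta$ on the resulting $\Gamma_m$-game, obtaining $\pi',\nu',L',U'$. Apply Lemma 3(b) to every assignment in the supports of $\pi'$ and $\nu'$ to obtain $\pi$ and $\nu$.

For a feasible response $x$, take $X$ from Lemma 3(a). By (4.1),
$$f(\pi,x)\le f_{G'}(\pi',X)+2\delta\le U'+2\delta .$$
Thus $\Theta(\pi)\le U:=U'+2\delta$. Symmetrically, $\Lambda(\nu)\ge L:=L'-2\delta$. Moreover,
$$U\le s_{\Gamma_m}(L'+\delta)+3\delta\le s_\Gamma^{\rm mat}(L+\varepsilon)+\varepsilon .$$

Conversely, if $c<s<s_\Gamma^{\rm mat}(c)$, then $s<s_{\Gamma_m}(c)$ for some $m$, and Theorem 2 applies to $\Gamma_m$. The corollary follows as before. ∎

### 6.2 Submodular payoffs under general matroids

The algorithm of Theorem 3 applies to RMVCI under partition matroids. In its hard instances, however, one leader variable may protect many follower variables. In [23] the players act on a common ground set, and the payoff depends only on the set $A\setminus S$ of attacked and unprotected elements. For submodular terms, the threshold of that model can be found directly.

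Let $\mathcal G$ be a finite nonempty family of nonzero, rational-valued, monotone submodular set functions with $g(\emptyset)=0$. Each term applies some $g\in\mathcal G$ to the set of positions of a given tuple whose elements lie in $A\setminus S$. Put
$$\kappa=\max\Big\{\frac{\sum_{j\in T}g(\{j\})}{g(T)}:g\in\mathcal G,\ g(T)>0\Big\}.$$
For RMVCI, $\kappa=2$. Gandhi and Kortsarz [7] proved a related factor-2 lower bound for a single-level problem under the Small Set Expansion conjecture.

**Proposition 3.** *Under arbitrary matroid constraints, a leader strategy with $\Theta(\pi)\le\kappa\,\mathrm{OPT}$ can be computed in polynomial time. No smaller constant is achievable unless P = NP, even for partition matroids.*

*Proof.* The algorithm is that of [23]. Replace each $g(T)$ by $\sum_{j\in T}g(\{j\})$, which lies between $g(T)$ and $\kappa g(T)$. The payoff becomes a nonnegative weighted sum over $A\setminus S$. This game is solved exactly in [23, Section 5.3].

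For the lower bound, let $g$ and $T$ attain $\kappa$, and let $\mathcal U$ be a Unique Games instance. The ground set is $T\times W\times[R]$, together with a dummy element that cannot be attacked. The follower may attack all other elements. The leader may protect $R-1$ elements of each block $\{j\}\times\{w\}\times[R]$.

A random term chooses $a\in W_0$ proportionally to its degree, independent neighbors $w_j$ for $j\in T$, and a uniform label $i$. It applies $g$ with $(j,w_j,\rho_{aw_j}(i))$ in position $j\in T$ and the dummy elsewhere.

By monotonicity, attacking everything is a best response. So $\Theta(\pi)$ can be evaluated in polynomial time. An optimal leader leaves one element of each block unprotected, which defines a labeling $\ell_j$ of $W$ for each $j\in T$. Writing $i_j=\rho_{aw_j}^{-1}(\ell_j(w_j))$, the loss is
$$\frac1R\,\mathbb E\sum_{i\in[R]}g(\{j:i_j=i\}).$$

If $\operatorname{val}(\mathcal U)\ge1-\eta$, use an optimal labeling for every $j$. Then all $i_j$ coincide with probability at least $1-|T|\eta$, so $\mathrm{OPT}\le(1+\kappa|T|\eta)\,g(T)/R$.

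If $\operatorname{val}(\mathcal U)\le\eta$, then for $j\ne j'$,
$$\Pr[i_j=i_{j'}]\le\mathbb E_a\max_i\Pr[i_j=i\mid a]\le\eta .$$
So all $i_j$ are distinct with probability at least $1-|T|^2\eta$, and $\mathrm{OPT}\ge(1-|T|^2\eta)\,\kappa\, g(T)/R$. The ratio of the two bounds tends to $\kappa$ as $\eta\to0$. ∎

## 7 Discussion and future directions

For local payoffs, the surrogate can always be taken to be the follower's basic SDP. What depends on the instance is the small family of leader strategies over which it is minimized, and the refinement algorithm finds such a family. The leader can thus use correlations between variables without optimizing over its full marginal polytope.

Several questions remain open. The additive error in Theorem 1 is relative to the total weight, as in Raghavendra's theorem, so the result does not settle multiplicative approximation when the value tends to zero. We do not know the threshold for arbitrary payoffs under general matroids, under a single budget, or on a common ground set. We also do not know the best guarantee for a single game when the algorithm outputs only the leader's strategy and no bound on its loss.

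Finally, both the algorithm and the reduction rely on the leader's randomization, through the minimax theorem. An analogous characterization for deterministic interdiction would need a different argument.
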